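# Minimax estimation of the sorted tensor under β-monotonic degrees

Claude

*Autonomous unpublished manuscript*

## 1 Sorted tensor model

Fix an order $m\ge2$. For a tensor $\Theta$ indexed by $[d]^m$ and a permutation $\sigma$ of $[d]$, write $\Theta\circ\sigma$ for the tensor with entries $\Theta(\sigma(i_1),\dots,\sigma(i_m))$. The *displacement* of $\sigma$ is $\max_i|\sigma(i)-i|$. Throughout, $d$ is large, and constants depend only on $m$ and the parameters $\alpha,\beta,L$ below.

**Definition 1** (Smooth tensor). Let $\alpha\ge1$ and $r=\lceil\alpha\rceil-1$. Write $\|f\|_\alpha\le L$ if the partial derivatives of $f$ of orders $1,\dots,r$ are bounded by $L$, and those of order $r$ satisfy $|Df(x)-Df(y)|\le L|x-y|_1^{\alpha-r}$. Define

$$\mathcal P(\alpha,L)=\{\Theta\text{ symmetric}:\ \Theta(\omega)=f(\omega/d)\text{ for some }f\text{ on }[0,1]^m\text{ with }\|f\|_\alpha\le L\}.$$

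By Lipschitz extension, $\mathcal P(1,L)$ is the Lipschitz class of Wang [10].

**Assumption 1** (β-monotonicity [10]). For some $\beta\in(0,1]$, the degrees $\deg(i)=d^{-(m-1)}\sum_{i_2,\dots,i_m}\Theta(i,i_2,\dots,i_m)$ satisfy

$$\deg(i)-\deg(j)\ge\left(\frac{i-j}{d}\right)^{1/\beta},\quad\text{for all }i>j.$$

**Model 1.** We observe $\mathcal Y=\Theta\circ\sigma+\mathcal E$, where $\Theta\in\mathcal P(\alpha,L)$ satisfies Assumption 1, $\sigma$ is unknown, and $\mathcal E$ has i.i.d. $N(0,1)$ entries. As in [10], the target is the sorted tensor $\Theta$. The risk and the minimax risk are

$$\mathcal R(\hat\Theta,\Theta)=d^{-m}\,\mathbb E\|\hat\Theta-\Theta\|_F^2,\qquad\mathcal R^*=\inf_{\hat\Theta}\sup_{\Theta,\sigma}\mathcal R(\hat\Theta,\Theta).$$

**Remark 1** (The question). For $\alpha=1$, Wang [10] bounds the risk of sorting-and-blocking, an extension of the graphon estimator in [2], by $d^{-2m/(m+2)}+d^{-\beta(m-1)}$. The second term is called the *algorithmic error* there. It dominates when

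$$\beta<\beta^*:=\frac{2m}{(m-1)(m+2)}.$$

How much of this error could an estimator with unlimited computation remove? We show that, for $L>1$ and $\beta<\beta^*$, it can remove a factor of order $(\log d)^\beta$ and no more. Polynomial time suffices for this gain.

**Preprocessing.** Our algorithms know $\alpha,\beta,L$, and running times refer to real arithmetic. We first split $\mathcal Y$ into $m+3$ independent copies with noise variance $m+3$. To do so, append $m+2$ standard Gaussian tensors, apply an orthogonal matrix with constant first column, and rescale.

Subtract the grand mean of one copy from the others, denoted $\mathcal Y^0,\dots,\mathcal Y^{m+1}$. At the end, clip the estimate to $[-M,M]$, where $M=mL+1$, and add the mean back. Entries of $\Theta$ differ by at most $mL$. So, at an exponentially small cost in risk, we may assume that $\|\Theta\|_\infty\le M$ and that the loss is bounded. The empirical degrees of the copies are independent, with

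$$Z_i^\ell\sim N(\deg(\sigma(i)),\tau^2),\qquad\tau^2=(m+3)d^{-(m-1)}.$$

**Algorithm 1** (Deconvolving-and-blocking). Let $\eta=(1-\beta/\beta^*)/4$, and set

$$h=\begin{cases}d^{-m/(m+2)},&\beta\ge\beta^*,\\ \{\tau^2/(\eta\log d)\}^{\beta/2},&\beta<\beta^*,\end{cases}\qquad b=h^{1/\beta},\quad\lambda=\tau/b,\quad k=\lfloor1/h\rfloor,\quad n=d/k.$$

Fix an even Schwartz probability density $\kappa$ whose Fourier transform $\hat\kappa$ is supported in $[-1,1]$. Let $\tilde\kappa$ have Fourier transform $\hat\kappa(u)e^{\lambda^2u^2/2}$. Put $H(t)=\int_{-\infty}^t\kappa$ and $\tilde H(t)=\int_{-\infty}^t\tilde\kappa$.

1. Deconvolving: For $\ell=0,\dots,m$, define
$$u_i^\ell(s)=\tilde H\big((s-Z_i^\ell)/b\big),\qquad N^\ell(s)=\sum_iu_i^\ell(s).$$
On the grid of spacing $b/d$ in $[-M-1,M+1]$, let $s_a$ be the first point with $N^0(s_a)\ge an$, for $a\in[k-1]$. Set $s_0=-\infty$ and $s_k=\infty$.

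2. Blocking: Let $w_a^\ell(i)=u_i^\ell(s_a)-u_i^\ell(s_{a-1})$. For $\omega\in[d]^m$ and $a_\ell=\lceil\omega_\ell/n\rceil$, return
$$\hat\Theta(\omega)=\frac{\sum_{i\in[d]^m}\mathcal Y^{m+1}(i)\prod_{\ell=1}^mw_{a_\ell}^\ell(i_\ell)}{\sum_{i\in[d]^m}\prod_{\ell=1}^mw_{a_\ell}^\ell(i_\ell)}.$$
Return zero if any quantity is undefined.

**Theorem 1.1** (Minimax rate for Lipschitz tensors). *Consider Model 1 with $\alpha=1$, $\beta\in(0,1]$ and $L>1$. Then*

$$\mathcal R^*\asymp\underbrace{d^{-\frac{2m}{m+2}}}_{\text{smoothing error}}+\underbrace{(d^{m-1}\log d)^{-\beta}}_{\text{ordering error}},$$

*and Algorithm 1 attains this rate in polynomial time.*

**Remark 2.** The condition $\beta\ge\beta^*$, which [10] gives as sufficient for the rate $d^{-2m/(m+2)}$, is therefore necessary for every estimator. The permuted tensor $\Theta\circ\sigma$ behaves differently. Least squares estimates it at rate $d^{-2m/(m+2)}+d^{-(m-1)}\log d$ with no monotonicity [1, 7]. Below $\beta^*$, the sorted tensor is thus polynomially harder to estimate than the permuted one.

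Some restriction on $L$ is needed. For $L=\beta=1$, the only admissible tensors are $c+(i_1+\dots+i_m)/d$.

For smoother tensors the ordering error can be reduced polynomially, because a polynomial is stably determined by its locally shuffled values.

**Algorithm 2** (Denoising-and-unshuffling). With $C_1$ a large constant, set

$$\Delta=\lceil d(24m\tau^2\log d)^{\beta/2}\rceil,\qquad n=\lceil\max\{C_1\Delta,\ d^{2\alpha/(m+2\alpha)}\}\rceil,\qquad h=n/d.$$

Partition $[d]$ into $k=\lfloor d/n\rfloor$ intervals with lengths in $[n,2n]$. Let $U$ be the orthogonal projection onto the vectors that are polynomials of degree at most $r$ on each interval.

1. Sorting: Relabel $\mathcal Y^1$ and $\mathcal Y^2$ in increasing order of $Z^0$.

2. Denoising: Let $G$ be the mode-1 unfolding of $(\mathrm{Id}\otimes U^{\otimes(m-1)})\mathcal Y^1$. For each interval $I$, let $P_I$ project onto the top $3(r+1)$ left singular vectors of the row block $G_I$. Put $P=\bigoplus_IP_I$ and $\mathcal X=P^{\otimes m}\mathcal Y^2$.

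3. Unshuffling: For $x\in\mathbb R^d$, define $\mathrm{Fit}(x)$ on each interval $I$ as the polynomial $q$ in a pair $(q,\rho)$ minimizing
$$\sum_{i\in\text{middle half of }I}\{x_i-q(\rho(i))\}^2.$$
Here $\rho$ ranges over the permutations of $I$ with displacement at most $\Delta$, and $q(i)=\sum_{j=0}^rc_j((i-\min I)/d)^j$ with $c_j\in d^{-\alpha}\mathbb Z\cap[-M-1,M+1]$. Apply $\mathrm{Fit}$ to all mode-1 fibers of $\mathcal X$, then to all mode-2 fibers of the result, and so on through mode $m$.

There are polynomially many $q$. For each of them, finding $\rho$ is a linear assignment problem.

**Theorem 1.2** (Higher smoothness). *Consider Model 1 with $\alpha>1$ and $\beta\in(0,1]$. Algorithm 2 runs in polynomial time and satisfies*

$$\mathcal R(\hat\Theta,\Theta)\lesssim d^{-\frac{2m\alpha}{m+2\alpha}}+\left(\frac{\log d}{d^{m-1}}\right)^{\alpha\beta}+d^{-(m-1)}.$$

*If $\alpha\beta<1$ and $L$ exceeds a constant $L_0(m,\alpha,\beta)$, then*

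$$\mathcal R^*\gtrsim d^{-\frac{2m\alpha}{m+2\alpha}}+(d^{m-1}\log d)^{-\alpha\beta},$$

*so in this range Algorithm 2 is minimax up to a factor $(\log d)^{2\alpha\beta}$.*

**Remark 3.** The closest earlier bound is that of Lee and Wang [7] for the Borda count estimator of $\Theta\circ\sigma$. Its permutation term is $(\log d/d^{m-1})^{\beta\min(\alpha,1)}$, which stops improving at $\alpha=1$. Theorem 1.2 obtains the exponent $\alpha\beta$ for the sorted tensor when $\alpha\beta<1$, and shows that it is optimal.

Several tools are borrowed. Algorithm 1 uses deconvolution kernels as in errors-in-variables regression [5]. The resolution $\tau/\sqrt{\log d}$ appears in Wasserstein deconvolution with vanishing noise [4]. Projecting the other modes before an SVD is as in [6]. Priors built from i.i.d. samples are used for uncoupled isotonic regression in [8]. Such samples need not give smooth, β-monotonic degrees, so our lower bound couples them to admissible tensors.

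*Proof of Theorem 1.1.* The upper bound is Lemma 1. The lower bound follows from Lemma 5 if $\beta\ge\beta^*$, and from Lemma 6 if $\beta<\beta^*\le1$. $\square$

*Proof of Theorem 1.2.* Except with probability $2d^{1-3m}$, all empirical degrees $Z_i^0$ are accurate to $\tau\sqrt{6m\log d}$. Nodes whose true ranks differ by more than $\Delta$ are then sorted correctly. Hence the relabeled copies have mean $\Theta\circ\pi$, where $\pi$ has displacement at most $\Delta$. Condition on such a $\pi$.

Let $\mathcal A_\ell(i)=\Theta(i_1,\dots,i_\ell,\pi(i_{\ell+1}),\dots,\pi(i_m))$. Let $\mathcal X_\ell$ be the estimate after $\ell$ modes have been unshuffled. Lemma 4, applied to every fiber, gives

$$\|\mathcal X_\ell-\mathcal A_\ell\|_F^2\lesssim\|\mathcal X_{\ell-1}-\mathcal A_{\ell-1}\|_F^2+d^mh^{2\alpha}.$$

Therefore

$$\mathbb E\|\hat\Theta-\Theta\|_F^2\lesssim\underbrace{\mathbb E\|\mathcal X-\Theta\circ\pi\|_F^2}_{\text{Denoising error; Lemma 2}}+\underbrace{d^mh^{2\alpha}}_{\text{Unshuffling error; Lemmas 3-4}}\lesssim d^mh^{2\alpha}+k^m+d.$$

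Substituting $h$ and $k$ gives the upper bound. Lemmas 5 and 6 give the lower bound. $\square$

**Lemma 1** (Blocking error). *For $\alpha=1$, Algorithm 1 has risk $O(h^2)$.*

**Lemma 2** (Denoising error). *In Algorithm 2, conditionally on any $\pi$ with displacement at most $\Delta$,*

$$\mathbb E\|\mathcal X-\Theta\circ\pi\|_F^2\lesssim d^mh^{2\alpha}+k^m+d.$$

**Lemma 3** (Rigidity of polynomials). *There are $c,C>0$, depending only on $r$, with the following property. If $N\ge C$, the polynomials $p,q$ have degree at most $r$, and $\rho$ is a permutation of $[N]$ with displacement at most $cN$, then*

$$\sum_{i=1}^N\{p(i)-q(i)\}^2\le C\sum_{N/3\le i\le2N/3}\{p(\rho(i))-q(i)\}^2.$$

**Lemma 4** (Unshuffling error). *For every fiber $y$ of $\Theta$, every $\pi$ with displacement at most $\Delta$, and every $x\in\mathbb R^d$,*

$$\|\mathrm{Fit}(x)-y\|^2\lesssim\|x-y\circ\pi\|^2+dh^{2\alpha}.$$

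**Lemma 5** (Smoothing lower bound). *If $L>1$, then $\mathcal R^*\gtrsim d^{-2m\alpha/(m+2\alpha)}$.*

**Lemma 6** (Ordering lower bound). *If $\alpha\beta<1$ and $L>L_0(m,\alpha,\beta)$, then $\mathcal R^*\gtrsim(d^{m-1}\log d)^{-\alpha\beta}$. For $\alpha=1$ one can take $L_0=1$.*

**Remark 4.** The proof of Lemma 6 marks a group of nodes inside each nearly flat stretch of the degree function. The position of this group in $\Theta$ depends on how many unmarked nodes have smaller degree. We change that number by a high-frequency perturbation of the degree distribution, which Gaussian noise hides.

## 2 Proofs

*Proof of Lemma 1.* The risk is invariant under relabeling, so take $\sigma$ to be the identity. Let $\Lambda=e^{\lambda^2}$. We have

$$(\Lambda^2/n)^m\lesssim h^2.\tag{1}$$

Indeed, if $\beta\ge\beta^*$, then $\lambda=O(1)$ and $n^{-m}\le h^2$. Otherwise $\Lambda^{2m}=d^{2m\eta}$, while $n^{-m}h^{-2}$ equals $d^{-4m\eta}$ up to logarithmic factors. In particular, $n/\Lambda^2\ge d^c$.

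1. Localization. Let $\xi\sim N(0,1)$. By construction, $\mathbb E\tilde H(t+\lambda\xi)=H(t)$. Five integrations by parts in the Fourier integral for $\tilde\kappa$, followed by integration of the tail, give
$$|\tilde H(t)-\mathbf 1\{t\ge0\}|\lesssim(1+\lambda)^{10}e^{\lambda^2/2}(1+|t|)^{-4}.$$
Also $\mathbb P(|\lambda\xi|\ge|t|/2)\lesssim(1+\lambda)^8(1+|t|)^{-8}$. Hence $|\tilde H|\lesssim\Lambda$ and
$$\mathbb E|\tilde H(t+\lambda\xi)-\mathbf 1\{t\ge0\}|^2\lesssim\Lambda^2(1+|t|)^{-8}.$$

   Let $J(s)=|\{i:\deg(i)\le s\}|$. Assumption 1 and $b\le(n/d)^{1/\beta}$ imply
$$|s-\deg(i)|/b\ge\{(|i-J(s)|-1)_+/n\}^{1/\beta}\ge|i-J(s)|/n-2.$$
Thus $e_i=u_i^\ell(s)-\mathbf 1\{i\le J(s)\}$ satisfies
$$|\mathbb Ee_i|\lesssim\Big(1+\frac{|i-J(s)|}n\Big)^{-4},\qquad\mathbb Ee_i^2\lesssim\Lambda^2\Big(1+\frac{|i-J(s)|}n\Big)^{-8}.\tag{2}$$

2. Thresholds. Put $N(s)=\mathbb EN^\ell(s)$. By (2), $|N(s)-J(s)|\lesssim n$ and $\operatorname{Var}N^\ell(s)\lesssim\Lambda^2n$. Bernstein's inequality and a union bound give
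$$|N^\ell(s)-N(s)|\le n/10,\quad\text{for all grid points }s\text{ and all }\ell,\tag{3}$$
except with probability $e^{-d^c}$.

   The increasing function $N$ changes by $O(1)$ between grid points. It is $o(n)$ at the first grid point and $d-o(n)$ at the last. So (3) for $\ell=0$ implies that every $s_a$ exists, that $|N(s_a)-an|\le n/8$, and that $|J(s_a)-an|\lesssim n$. With (3) for $\ell\ge1$, we also obtain $\sum_iw_a^\ell(i)\ge n/2$.

3. Second moment. Condition on $Z^0$ satisfying (3), and write $\langle i\rangle_a=1+|i-an|/n$. The weights are independent across $i$ and across $\ell$. By (2),
$$|\mathbb E\,w_a^\ell(i)w_a^\ell(j)|\lesssim\langle i\rangle_a^{-4}\langle j\rangle_a^{-4}+\Lambda^2\langle i\rangle_a^{-8}\mathbf 1\{i=j\}.$$
The Lipschitz condition gives $|\Theta(i)-\Theta(\omega)|\lesssim h\prod_\ell\langle i_\ell\rangle_{a_\ell}$. Expanding the square, we get
$$\mathbb E\Big[\sum_{i\in[d]^m}\{\mathcal Y^{m+1}(i)-\Theta(\omega)\}\prod_\ell w_{a_\ell}^\ell(i_\ell)\Big]^2\lesssim h^2(n^2+\Lambda^2n)^m+(\Lambda^2n)^m.$$

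On the event (3), the denominator of $\hat\Theta(\omega)$ is at least $(n/2)^m$. The lemma now follows from (1) and the boundedness of the loss. $\square$

*Proof of Lemma 2.* Let $p\in\operatorname{range}(U)$. On an interval $I$, its entries are $O(n^{-1/2}\|p_I\|)$ and its increments are $O(n^{-3/2}\|p_I\|)$. Under $\pi$, at most $2\Delta$ indices leave $I$ and at most $2\Delta$ enter it. Hence $\|p\circ\pi-p\|^2\lesssim(\Delta/n)\|p\|^2$. For large $C_1$, this yields

$$\|U(p\circ\pi)\|\ge\tfrac12\|p\circ\pi\|.\tag{4}$$

Let $\mathcal A^\circ=(U^{\otimes m}\Theta)\circ\pi$. Taylor's theorem gives $\|\mathcal A^\circ-\Theta\circ\pi\|_F^2\lesssim d^mh^{2\alpha}$. Define $G^\circ$ as $G$, with $\mathcal A^\circ$ in place of $\mathcal Y^1$. Since $\pi(I)$ meets at most three intervals, $G_I^\circ$ has rank at most $3(r+1)$. By the Eckart–Young theorem,

$$\|(\mathrm{Id}-P_I)G_I^\circ\|_F\le2\sqrt{3(r+1)}\,\|G_I-G_I^\circ\|_{\rm op}.$$

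In orthonormal coordinates, the noise in $G_I$ is a Gaussian matrix with $O(n)$ rows and $O(k^{m-1})$ columns. Its expected squared operator norm is $O(n+k^{m-1})$. Summing over $I$ gives

$$\mathbb E\|(\mathrm{Id}-P)G^\circ\|_F^2\lesssim d^mh^{2\alpha}+d+k^m.$$

Telescoping, the symmetry of $\mathcal A^\circ$, and (4) applied in modes $2,\dots,m$ give

$$\|P^{\otimes m}\mathcal A^\circ-\mathcal A^\circ\|_F\le m\big\|\big((\mathrm{Id}-P)\otimes\mathrm{Id}^{\otimes(m-1)}\big)\mathcal A^\circ\big\|_F\le m2^{m-1}\|(\mathrm{Id}-P)G^\circ\|_F.$$

Finally, $P^{\otimes m}$ is a projection of rank $O(k^m)$ that is independent of the noise in $\mathcal Y^2$. That noise therefore contributes $O(k^m)$. $\square$

*Proof of Lemma 3.* Rescale $[N]$ to a grid in $[0,1]$, and let $D=\max\{\|p-q\|_\infty,\|p'-q'\|_\infty\}$. We use equivalence of norms on polynomials: for large $N$, the root mean square of $p-q$ over the grid points of an interval of any fixed length is comparable to $D$. This settles the case of constant $p$.

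Otherwise, multiply $p$ and $q$ by a common scalar so that $p'(x_0)=\max_{[0.4,0.6]}|p'|=1$ for some $x_0\in[0.4,0.6]$. Then $|p'|,|p''|\le C_r$ on $[0,1]$. Choose $\gamma\le0.01$, depending only on $r$, so that $p'\ge1/2$ on $J=[x_0-5\gamma,x_0+5\gamma]$. There are two cases.

1. $D\ge\gamma/2$. Then $|p\circ\rho-p|\le C_rc\le2C_rcD/\gamma$. For small $c$, the triangle inequality proves the claim.

2. $D<\gamma/2$. Both polynomials increase on $J$. Let $t_\pm=p(x_0\pm2\gamma)$. Define $\bar p,\bar q$ on $J$ by clipping $p,q$ to $[t_-,t_+]$, and extend them by $t_-$ on the left and $t_+$ on the right.

   These functions are nondecreasing. They agree with $p,q$ when $|x-x_0|\le\gamma$. Both equal $t_-$ for $x\le x_0-3\gamma$, and both equal $t_+$ for $x\ge x_0+3\gamma$. For $c\le\gamma$, we obtain
$$\sum_{|x-x_0|\le\gamma}(p-q)^2\le\sum_x(\bar p-\bar q)^2\le\sum_x(\bar p\circ\rho-\bar q)^2\le\sum_{|x-x_0|\le4\gamma}(p\circ\rho-q)^2.$$
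The middle step is the rearrangement inequality. In the last step, the terms with $|x-x_0|>4\gamma$ vanish, and clipping contracts the others. The first sum is at least a constant times $ND^2$, and the last runs over a subset of $[1/3,2/3]$. $\square$

*Proof of Lemma 4.* Fix an interval $I$ with middle half $I^\circ$. Since $\pi$ is a bijection, as many indices leave $I$ through its left end as enter through that end. The departures and arrivals all lie among the first $\Delta$ points of $I$. Match them, and do likewise at the right end. This gives a permutation $\pi_I$ of $I$ that has displacement at most $\Delta$ and agrees with $\pi$ on $I^\circ$.

Rounding the coefficients of a Taylor polynomial gives a candidate $p$ with $|p-y|\lesssim h^\alpha$ on $I$. By optimality of $(q,\rho)$,

$$\|q\circ\rho-p\circ\pi_I\|_{I^\circ}\le2\|x-p\circ\pi_I\|_{I^\circ}\lesssim\|x-y\circ\pi\|_I+\sqrt n\,h^\alpha.$$

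The permutation $\pi_I\circ\rho^{-1}$ has displacement at most $2\Delta$, and $\rho(I^\circ)$ contains the middle third of $I$. For large $C_1$, Lemma 3 bounds $\|q-p\|_I$ by a constant times the left side. Square and sum over $I$. $\square$

*Proof of Lemma 5.* Take $\sigma$ to be the identity, $n=\lceil d^{2\alpha/(m+2\alpha)}\rceil$, $h=n/d$ and $k=\lfloor d/n\rfloor$. Let $\psi\ne0$ be smooth, supported in $(0,1)$ and odd about $1/2$. Consider

$$f(x)=\sum_\ell x_\ell+ch^\alpha\sum_{j_1,\dots,j_m}\theta_{\{j_1,\dots,j_m\}}\prod_\ell\psi(x_\ell/h-j_\ell),$$

where the $j_\ell$ are distinct elements of $\{0,\dots,k-1\}$ and each $\theta$ is a bit. For small $c$, we have $\|f\|_\alpha\le L$. Since $\sum_i\psi(i/n)=0$, the degree is $i/d$ plus a constant, so Assumption 1 holds.

Flipping one bit changes $\Theta$ by order $h^{2\alpha}n^m\asymp1$ in squared Frobenius norm. Assouad's lemma [9] gives $\mathcal R^*\gtrsim\binom km d^{-m}\asymp n^{-m}$. $\square$

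*Proof of Lemma 6.* By Lemma 5, we may assume $\beta(m-1)/2<m/(m+2\alpha)<1$.

**Step 1: A locally constant function with no low frequencies.** Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. By dilation, choose a real even Schwartz function $K$ with $\|K\|_\infty\le1/8$ and $\hat K=1$ on some interval $[-c_0,c_0]$.

We use the contraction argument familiar from uncertainty principles [3]. The map $\phi\mapsto\chi\cdot(1+K*\phi)$ contracts the sup norm on continuous functions supported in $[-2,2]$. Its fixed point $\phi$ is smooth. Thus $\Psi=\phi-K*\phi$ is a Schwartz function with

$$\Psi=1\text{ on }[-1,1],\qquad\hat\Psi=0\text{ on }[-c_0,c_0].$$

For small constants $c_2,\nu>0$, set

$$\lambda=\frac{2\sqrt{\log d}}{c_0},\quad b=\frac{d^{-(m-1)/2}}{m\lambda},\quad n=\lfloor c_2db^\beta\rfloor,\quad h=\frac nd,\quad T=d^\nu.$$

Both $n$ and $1/h$ grow polynomially in $d$, and we require $T^4\le n$. Define

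$$\Psi_T(t)=\Psi(t)\chi(4t/T),\qquad p(t)=\sum_{j\in\mathbb Z}\frac1{\pi\{1+(t-2Tj)^2\}},\qquad F_z(t)=\int_{-T}^tp+z\Psi_T(t).$$

There is $z_0\in(0,0.1]$, independent of $T$, such that $p/2\le F_z'\le3p/2$ for $|z|\le z_0$. Then $F_z$ is a distribution function on $[-T,T]$. Denote its inverse by $Q_z$. Note that $F_0(-1)\le1/4$ and $F_0(1)\ge3/4$.

**Step 2: Plateaus.** Call the intervals $[jh,(j+1)h]$ cells. We construct a nondecreasing $g$, with $\|g\|_\alpha=O(1)$, that is constant on at least $c/h$ cells in $[0,1/2]$ and satisfies

$$g(y)-g(x)\ge(y-x)^{1/\beta},\quad\text{whenever }y-x\ge C_2h.\tag{5}$$

We call these cells active.

For $\alpha=1$, fix $L'\in(1,L)$ and an integer $C_2$ with $L'(1-2/C_2)\ge1$. Give $g$ slope zero on every $C_2$-th cell and slope $L'$ elsewhere.

For $\alpha>1$, consider the levels $l\ge1$ with $2^l\le1/(100h)$. In each dyadic interval of length $2^{-l}$, place a smooth increasing step of height $(4\cdot2^{-l})^{1/\beta}$ and width $2^{-l}/(10l^2)$. Let $g$ be the sum of all steps. Level $l$ contributes $O(l^{2\alpha}2^{-l(1/\beta-\alpha)})$ to $\|g\|_\alpha$, which is summable because $\alpha\beta<1$.

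An interval with length in $[2^{1-l},2^{2-l})$ contains a step of level $l$, so (5) holds with $C_2=400$. The steps have total width below $0.17$ and number at most $1/(50h)$. They therefore affect at most $0.21/h$ cells, which leaves enough active cells.

**Step 3: The tensors.** Give each active cell $j$ a parameter $z_j\in n^{-1}\mathbb Z\cap[-z_0,z_0]$, and set $z_j=0$ on the other cells. On cell $j$, define

$$g_z(x)=g(x)+b\{2Tj+Q_{z_j}(x/h-j)\}.$$

The added term is smooth across cells, since $p$ is periodic and $\Psi_T$ vanishes near $\pm T$. The derivatives of $F_z$ are bounded, and $F_z'\gtrsim T^{-2}$. Because $b\asymp h^{1/\beta}$, for small $\nu$ we get

$$\|g_z-g\|_\alpha\lesssim T^Cbh^{-\alpha}=o(1),\qquad bT=o(h^\alpha).$$

The slope of the added term is at least $cb/h$, which exceeds $(C_2h)^{1/\beta-1}$ for small $c_2$. Together with (5), this gives $g_z(y)-g_z(x)\ge(y-x)^{1/\beta}$ for all $x<y$.

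Fix a smooth $\Phi\ne0$ supported in $[0.3,0.7]$. Fix a smooth $v\colon[0,1]\to[0,1]$ equal to $0$ on $[0,1/2]$ and to $1$ on $[3/4,1]$. Put

$$v_z(x)=v(x)+h^\alpha\sum_{j\text{ active}}\Phi(x/h-j-z_j)-\bar v,$$

where $\bar v$ makes $\sum_iv_z(i/d)=0$. Since each $nz_j$ is an integer, $\bar v$ does not depend on $z$. Also $v_z\ge1/3$ on $[3/4,1]$. Define

$$\Theta_z(i_1,\dots,i_m)=\sum_\ell g_z(i_\ell/d)+c_3\prod_\ell v_z(i_\ell/d).\tag{6}$$

Its degree is $g_z(i/d)$ plus a constant, so Assumption 1 holds. Its generating function has seminorm at most $\|g\|_\alpha+Cc_3+o(1)$. Hence $\Theta_z\in\mathcal P(\alpha,L)$ for small $c_3$, under the stated condition on $L$.

**Step 4: The prior.** Let $\varrho_0$ be the density proportional to $|t|^{-6}\mathbf 1\{1<|t|\le T\}$. Take $n_1=2\lfloor c_4n\rfloor$, with $c_4\le z_0$ small enough that $n_1\varrho_0\le np$. Since $\Psi_T'$ vanishes on $[-1,1]$ and decays rapidly, there is a constant $\varepsilon\in(0,1)$ for which

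$$\varrho_1=\varrho_0+(n\varepsilon/n_1)\Psi_T'$$

is a density bounded by $2\varrho_0$. Let $R_\theta$ be the distribution function of $\varrho_\theta$.

Independently for each active cell, draw a fair bit $\theta$ and i.i.d. points $\zeta_1,\dots,\zeta_{n_1}$ from $\varrho_\theta$. With $\Gamma(t)=|\{s:\zeta_s\le t\}|$, set

$$z_j=\{\Gamma(0)-n_1/2\}/n.$$

This value is admissible. Given $\theta$, it has mean $\theta\varepsilon$ and variance at most $1/n$. Finally, draw $\sigma$ uniformly and independently.

**Step 5: Coupling to an i.i.d. model.** Fix an active cell $j$, condition on the parameters of the other cells, and write $z=z_j$. In Steps 5 and 6 we prove

$$\mathrm{TV}\big(\operatorname{Law}(\mathcal Y\mid\theta=0),\operatorname{Law}(\mathcal Y\mid\theta=1)\big)=o(1).\tag{7}$$

Formula (6) builds a tensor from the list of pairs $(g_z(i/d),v_z(i/d))$. As $\sigma$ is uniform, the law of $\mathcal Y$ depends only on the multiset of these pairs. Let $t_i=Q_z(i/n)$, and let $\varphi=\Phi\circ F_0$, which vanishes outside $(-1,1)$. Since $F_z=F_0+z$ on $[-1,1]$, the pairs in cell $j$ are

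$$\big(\text{const}+bt_i,\ h^\alpha\varphi(t_i)-\bar v\big),\qquad i\in[n].$$

The function $nF_0-n_1R_0$ is continuous and nondecreasing, so $\lfloor nF_0-n_1R_0\rfloor$ is the counting function of $n-n_1$ deterministic points. Merge these points with the $\zeta_s$, and sort the result as $t_1^*<\dots<t_n^*$. With $W=\Gamma-n_1R_\theta$, we have $nz=W(0)+n\theta\varepsilon$. Therefore

$$|\{i:t_i^*\le t\}|=\lfloor nF_z(t)+W(t)-W(0)\Psi_T(t)\rfloor.\tag{8}$$

On $[-1,1]$, the right side is $\lfloor nF_z(t)\rfloor=|\{i:t_i\le t\}|$. Thus either $t_i^*=t_i$, or both lie outside $(-1,1)$. In both cases $\varphi(t_i^*)=\varphi(t_i)$.

For $u\ge1$, symmetrization and Doob's maximal inequality give

$$\mathbb E\sup_{|t|\ge u}W(t)^2\lesssim n\,\mathbb P(|\zeta_1|\ge u)\lesssim nu^{-5}.$$

Since $W$ is constant on $[-1,1]$, summing over dyadic $u$ shows that $S=\sup_t(1+t^2)|W(t)|$ has $\mathbb ES^2\lesssim n$. So $S\le\sqrt{n\lambda}$ with probability $1-O(1/\lambda)$. On this event, evaluating (8) at $t_i^*$ and using $nF_z(t_i)=i$ gives

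$$n|F_z(t_i^*)-F_z(t_i)|\lesssim\frac{T^2+S}{1+(t_i^*)^2}\lesssim\frac{\sqrt{n\lambda}}{1+(t_i^*)^2}.$$

Within distance $1$ of $t_i^*$, we have $F_z'\gtrsim1/\{1+(t_i^*)^2\}$. Hence $\min\{1,|t_i^*-t_i|\}\lesssim\sqrt{\lambda/n}=o(1)$, and so $\|t^*-t\|\lesssim\sqrt\lambda$.

Replacing $t$ by $t^*$ changes only the additive part of (6). The change has Frobenius norm at most

$$md^{(m-1)/2}b\,\|t^*-t\|=\|t^*-t\|/\lambda.$$

The replacement therefore changes the law of $\mathcal Y$ by $O(\lambda^{-1/2})$ in total variation, for each $\theta$.

**Step 6: The two i.i.d. models are close.** After the replacement, the multiset consists of fixed pairs and the pairs $(\text{const}+b\zeta_s,-\bar v)$. Put the latter in fixed slots of the list. The tensor is then $\Theta^{\rm fix}+A\zeta$, where $A$ is a fixed linear map with $\|A\|_{\rm op}\le1/\lambda$. For a standard Gaussian vector $\xi$,

$$\Theta^{\rm fix}+A\zeta+\mathcal E\ \overset{d}{=}\ \Theta^{\rm fix}+A(\zeta+\lambda\xi)+(\mathrm{Id}-\lambda^2AA^\top)^{1/2}\mathcal E.$$

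So the data can be simulated from $\zeta+\lambda\xi$ without knowing $\theta$. Let $\gamma_\lambda$ be the $N(0,\lambda^2)$ density. The total variation distance between the two models is at most

$$n_1\|(\varrho_1-\varrho_0)*\gamma_\lambda\|_1\le n\|\Psi_T'-\Psi'\|_1+n\|\Psi'*\gamma_\lambda\|_1.$$

The first norm on the right decays faster than every power of $T$. For the second, use $\|f\|_1\lesssim\|\hat f\|_2+\|(\hat f)'\|_2$ and the vanishing of $\hat\Psi$ on $[-c_0,c_0]$:

$$\|\Psi'*\gamma_\lambda\|_1\lesssim\lambda^2e^{-c_0^2\lambda^2/2}\lesssim d^{-2}\log d.$$

This proves (7), uniformly in the parameters of the other cells.

**Step 7: From testing to risk.** The restriction of $\Theta_z$ to

$$D_j=\{jn+1,\dots,(j+1)n\}\times\{i\in[d]:i\ge3d/4\}^{m-1}$$

depends only on $z_j$. Suppose $|z_j|\le\varepsilon/4$ and $|z_j'-\varepsilon|\le\varepsilon/4$. Then

$$\sum_{i=1}^n\{\Phi(i/n-z_j)-\Phi(i/n-z_j')\}^2\gtrsim n,$$

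while the additive parts differ by at most $2bT=o(h^\alpha)$ per entry. The two sets of restrictions are thus separated by a Frobenius distance $\delta$ with $\delta^2\gtrsim nd^{m-1}h^{2\alpha}$.

Given any estimator, guess the bit of cell $j$ by choosing the set nearer to $\hat\Theta|_{D_j}$. By (7), the guess is wrong with probability at least $1/2-o(1)$. By Chebyshev's inequality, $|z_j-\theta\varepsilon|\le\varepsilon/4$ with probability $1-o(1)$. When both events occur, the error on $D_j$ is at least $\delta/2$.

The sets $D_j$ are disjoint, and there are at least $c/h$ of them. Hence

$$\mathcal R^*\gtrsim d^{-m}h^{-1}nd^{m-1}h^{2\alpha}=h^{2\alpha}\asymp(d^{m-1}\log d)^{-\alpha\beta}.\qquad\square$$

## 3 Further thoughts

Theorem 1.2 leaves a logarithmic gap. Algorithm 2 resolves degrees at scale $\tau\sqrt{\log d}$, whereas Algorithm 1 and the lower bound work at scale $\tau/\sqrt{\log d}$. Can deconvolution be combined with unshuffling to close this gap?

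For large $L$, our bounds determine the exponent of $d$ unless both $\alpha\beta\ge1$ and $\alpha>m(m-1)/2$. Indeed, for $\alpha\le m(m-1)/2$ the smoothing error absorbs the term $d^{-(m-1)}$. In the remaining range, the plateau construction in Step 2 fails. What is the minimax rate there?
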